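\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmax}{r_{\textnormal{max}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}

\title{A short proof of the moment bounds for stochastic reaction networks under the drift-diffusivity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Gupta, Briat and Khammash studied stochastic reaction networks in which a weighted molecule count has a linearly restoring drift and a diffusivity of at most quadratic growth. They proved that its moments stay bounded in time for all integer orders below an explicit threshold $\rmax$. We give a short, self-contained proof of this theorem. The idea is to add a particular constant to the count before raising it to the power $r$. The generator then satisfies a closed linear inequality, so there is no recursion over lower moments and no remainder to absorb. The argument covers all real $1\le r<\rmax$ and gives the bounds in closed form. When the diffusivity grows at most linearly, light tails follow by summing a geometric series. On an irreducible state space, the same inequality and a standard coupling give exponential convergence of all moments of order below $\rmax$. An example shows that a finite threshold cannot be improved in general.

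\section*{Author Summary}

In a stochastic model of interacting species, the equation for one moment usually involves others. For a widely used class of stable models, bounds on the moments were obtained order by order, each from the preceding ones. We show that for this class the dependence between orders disappears if the population size is measured from a suitably shifted origin. Every admissible moment can then be bounded in the same way as the mean.

\section*{Introduction}

Continuous-time Markov chains are the standard models for reaction networks with small populations. Their state spaces are often infinite, and a finite simulation cannot decide whether their moments remain bounded. Gupta, Briat and Khammash \cite{GBK} gave a sufficient condition, consisting of two inequalities for a positive linear function $V$ of the state. Their main theorem \cite[Theorem 2]{GBK} bounds the moments of $V$ uniformly in time. Their results on light tails and on convergence of moments are built upon it.

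The usual route to such bounds is to apply the generator to $V^r$. Expanding the increments produces lower powers of $V$, which must then be controlled. As described in the main text of \cite{GBK}, the constants there are computed recursively, and light tails require a further proof that these constants are at most $r!C^r$. Alternatively, one can absorb the lower powers into the leading one and a constant. Rathinam \cite{Rathinam} does this, under different hypotheses, to obtain bounds that may grow in time; see also Engblom \cite{Engblom} for related estimates. Combined with the Foster--Lyapunov method \cite{MT}, absorption also yields bounds that are uniform in time. To reach light tails, however, one must still track how the absorbed remainder depends on $r$, or start again with an exponential test function in the manner of Hajek \cite{Hajek}. A recent Foster--Lyapunov proof of light tails for stable linear networks is given in \cite[Proposition 3]{WKJ}.

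In this paper we choose the test function so that no remainder appears. We use $(V+M)^r$ and bound the tail of its binomial expansion by a geometric series. The shift $M$ is chosen so that the denominator of the geometric sum cancels a factor of the bound on the diffusivity. What is left is the drift inequality for the mean, with two modified constants. This one calculation gives the threshold, the bounds and their dependence on $r$.

The ingredients are classical. Domination by a geometric series is the device behind Bernstein's inequality \cite[Section 2.8]{BLM}. The passage from a generator inequality to an expectation is the stopping argument of Meyn and Tweedie \cite{MT}. Shifted test functions are also common; for instance, \cite{CH} uses one to prove transience. Our contribution is the choice of shift and the resulting cancellation. For ergodicity, which plays no part in the moment bounds, we use a coupling version of the argument of Hairer and Mattingly \cite{HM}. All these steps are written out, and only basic facts about Markov chains are assumed.

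\medskip
\textbf{Reaction networks.} We consider $d$ species and finitely many reactions, indexed by $k=1,\dots,K$. Reaction $k$ changes the vector of molecule counts by $\zeta_k\in\mathbb{Z}^d$ and has propensity $\lambda_k(x)\in[0,\infty)$ in state $x$. The state space is a non-empty set $\cS\subset\N_0^d$ such that $x+\zeta_k\in\cS$ whenever $x\in\cS$ and $\lambda_k(x)>0$. No particular form of kinetics is assumed.

\medskip
\textbf{Stochastic models.} Let $(X_{x_0}(t))_{t\ge0}$ be the Markov chain that starts at $x_0\in\cS$ and has generator
\[
\A f(x)=\sum_{k=1}^K\lambda_k(x)\bigl(f(x+\zeta_k)-f(x)\bigr).
\]
At first it is defined only up to a possible explosion time. We write $p_{x_0}(t,y)=\Prob(X_{x_0}(t)=y)$, and $p_{x_0}(t)$ for the corresponding measure. The state space is \emph{irreducible} if every state can be reached from every other. In \cite{GBK}, $\cS$ is taken to be a minimal set closed under the reactions, which makes it irreducible. We assume irreducibility only where it is stated.

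\section*{Results}

\subsection*{Preliminaries}

Fix $v\in\R^d$ with strictly positive entries, and put
\[
V(x)=\langle v,x\rangle,\qquad a_k=\langle v,\zeta_k\rangle,\qquad J=\max_k|a_k|.
\]
On $\cS$ the function $V$ is the weighted norm $\|x\|_v$ of \cite{GBK}, and its sublevel sets are finite. The hypothesis introduced in that paper is the following.

\begin{condition}[Drift-Diffusivity]
There are constants $c_1,c_2,c_3,c_4>0$ and $c_5\ge0$ for which every $x\in\cS$ satisfies
\begin{align}
\sum_{k=1}^K\lambda_k(x)a_k&\le c_1-c_2V(x),\tag{DD1}\label{DD1}\\
\sum_{k=1}^K\lambda_k(x)a_k^2&\le c_3+c_4V(x)+c_5V(x)^2.\tag{DD2}\label{DD2}
\end{align}
\end{condition}

We call this Condition \textbf{DD}. Set $\rmax=1+2c_2/c_5$, with $\rmax=\infty$ if $c_5=0$. For real $1\le r<\rmax$, define
\begin{equation}\label{constants}
\begin{aligned}
b_r&=c_1+\frac{r-1}{2}\,c_4,&\qquad \delta_r&=c_2-\frac{r-1}{2}\,c_5,\\
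M_r&=\frac{c_3}{c_4}+rJ,& R_r&=M_r+\frac{b_r}{\delta_r}.
\end{aligned}
\end{equation}
The restriction $r<\rmax$ says exactly that $\delta_r>0$.

The quantity to be bounded is $m^r_{x_0}(t)=\E\,V(X_{x_0}(t))^r$. For integer $r$ we also consider the moment tensor $\Psi^r(x_0,t)$, whose entries are $\sum_y y_{i_1}\cdots y_{i_r}\,p_{x_0}(t,y)$. The same tensor for a stationary distribution $\pi$ is denoted by $\Pi^r$. Finally, for a signed measure $\mu$ and a positive function $f$ on $\cS$, let $\|\mu\|_f=\sum_y f(y)|\mu(y)|$.

\subsection*{General Results}

The statements below carry the same numbers as their counterparts in the arXiv version of \cite{GBK}. The main theorem is proved in the Methods section. The other results are deduced in the Supplementary Material \textbf{S1} at the end of the paper.

\medskip
\textbf{Moment bounds.} We begin with the main theorem, stated for real orders and with explicit constants.

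\begin{theorem}[Moment Bounds]\label{main}
Under Condition \textbf{DD} the chain does not explode. For every real $1\le r<\rmax$, every $x_0\in\cS$ and every $t\ge0$,
\begin{equation}\label{mainbound}
\E\bigl(V(X_{x_0}(t))+M_r\bigr)^r\le e^{-\delta_rt}\bigl(V(x_0)+M_r\bigr)^r+\bigl(1-e^{-\delta_rt}\bigr)R_r^r.
\end{equation}
In particular,
\begin{align}
\sup_{t\ge0}m^r_{x_0}(t)&\le C_r(x_0):=\max\{V(x_0)+M_r,\,R_r\}^r-M_r^r,\label{uniform}\\
\limsup_{t\to\infty}m^r_{x_0}(t)&\le\hat C_r:=R_r^r-M_r^r.\label{asymptotic}
\end{align}
\end{theorem}

The constant $\hat C_r$ does not depend on $x_0$. For $r=1$ it equals $c_1/c_2$, the value used in the optimization problems of \cite{GBK}. When $c_5=0$, both $M_r$ and $R_r$ are affine in $r$, and this gives light tails. To state the result, put
\[
\alpha=\frac{c_1}{c_2}+\frac{c_3}{c_4},\qquad \beta=J+\frac{c_4}{2c_2}.
\]

\begin{theorem}[Uniform Light-Tailedness]\label{light}
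Let Condition \textbf{DD} hold with $c_5=0$, and let $0<\gamma<1/(e\beta)$. Then every $x_0\in\cS$ satisfies
\[
\sup_{t\ge0}\E\,e^{\gamma V(X_{x_0}(t))}\le\frac{e^{(V(x_0)+\alpha)/\beta}}{1-e\beta\gamma}.
\]
\end{theorem}

\textbf{Ergodicity and moment convergence.} The next statement is an instance of the general theory in \cite{MT}. We prove it so that the remaining results are self-contained as well.

\begin{proposition}[Ergodicity]\label{ergodic}
Let $\cS$ be irreducible and let \eqref{DD1} hold. Then the chain does not explode and has a unique stationary distribution $\pi$. For $f=1+V$ there are $B,c>0$ such that
\begin{equation}\label{convergence}
\|p_{x_0}(t)-\pi\|_f\le Bf(x_0)e^{-ct}\qquad\text{for all }x_0\in\cS,\ t\ge0.
\end{equation}
If \eqref{DD2} also holds and $1\le r<\rmax$, then \eqref{convergence} is true for $f=(V+M_r)^r$, with $B$ and $c$ depending on $r$.
\end{proposition}

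In \cite[Proposition 4]{GBK} the total variation bound is printed with a prefactor independent of $x_0$. Some dependence on $x_0$ is necessary. Indeed, for $\emptyset\rightleftharpoons\mathbf{S}$ with unit rate constants, $X_{x_0}(t)$ stochastically dominates a binomial variable with parameters $x_0$ and $e^{-t}$. At any fixed $t$, the total variation distance to $\pi$ therefore tends to $1$ as $x_0\to\infty$.

\begin{theorem}[Moment Convergence]\label{moments}
Let $\cS$ be irreducible and let Condition \textbf{DD} hold. For each positive integer $r<\rmax$, the tensor $\Pi^r$ is finite, and $\Psi^r(x_0,t)\to\Pi^r$ exponentially fast for every $x_0\in\cS$. Moreover, $\sum_yV(y)^r\pi(y)\le\hat C_r$.
\end{theorem}

The corresponding result in \cite{GBK} requires $r<\rmax-1$.

\begin{theorem}[Light-Tailedness at Stationarity]\label{stationary}
Let $\cS$ be irreducible, let Condition \textbf{DD} hold with $c_5=0$, and let $0<\gamma<1/(e\beta)$. Then
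\[
\sum_{y\in\cS}e^{\gamma V(y)}\pi(y)\le\frac{e^{\alpha/\beta}}{1-e\beta\gamma}.
\]
\end{theorem}

\section*{Methods}

We first prove the main theorem, and then examine its constants and its threshold on two networks.

\subsection*{Proof of Theorem \ref{main}}

Fix $r$, drop the subscripts in \eqref{constants}, and let $W=V+M$.

\medskip
\textbf{One jump.} For $|a|\le J$ and $w>rJ$, expand $(w+a)^r=\sum_{j\ge0}\binom rj w^{r-j}a^j$. Since $|r-j|/(j+1)\le r$, each term is at most $rJ/w$ times the preceding one in absolute value. The terms with $j\ge2$ therefore sum to at most $\binom r2w^{r-2}a^2/(1-rJ/w)$. That is,
\begin{equation}\label{jump}
(w+a)^r-w^r\le rw^{r-1}\left(a+\frac{r-1}{2}\,\frac{a^2}{w-rJ}\right).
\end{equation}

\textbf{The cancellation.} Our choice of $M$ gives $W-rJ=V+c_3/c_4>0$. Hence \eqref{DD2} implies
\[
\sum_k\lambda_ka_k^2\le(W-rJ)(c_4+c_5V).
\]
Take $w=W(x)$ and $a=a_k$ in \eqref{jump}, multiply by $\lambda_k(x)$, and sum over $k$. The denominator cancels, and with \eqref{DD1} we obtain
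\begin{equation}\label{key}
\A(W^r)\le rW^{r-1}(b-\delta V)=\delta\,rW^{r-1}(R-W)\le\delta\,(R^r-W^r).
\end{equation}
The last inequality holds because the convex function $w\mapsto w^r$ lies above its tangent at $W$.

\medskip
\textbf{Integration in time.} With $f=W^r$ and $L=R^r$, inequality \eqref{key} reads $\A f+\delta f\le\delta L$. Write $X=X_{x_0}$, let $\tau_n$ be the first time at which $f(X)>n$, and put $\sigma=t\wedge\tau_n$. The set $\{f\le n\}$ is finite, so the chain stopped at $\tau_n$ has finitely many states. Dynkin's formula for this finite chain gives
\[
\E\bigl[e^{\delta\sigma}f(X(\sigma))\bigr]
=f(x_0)+\E\int_0^\sigma e^{\delta s}(\A f+\delta f)(X(s))\,ds
\le f(x_0)+L(e^{\delta t}-1).
\]
The left side is at least $n\,\Prob(\tau_n\le t)+e^{\delta t}\,\E[f(X(t));\,\tau_n>t]$. Let $n\to\infty$. The first term shows that $\Prob(\tau_n\le t)\to0$, so there is no explosion. Monotone convergence in the second term then gives
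\begin{equation}\label{integrated}
\E f(X(t))\le e^{-\delta t}f(x_0)+(1-e^{-\delta t})L.
\end{equation}
This is \eqref{mainbound}. Since $V^r\le W^r-M^r$, the bounds \eqref{uniform} and \eqref{asymptotic} follow. \qed

\subsection*{Dimerization}

The following mass-action network is one of the examples in \cite{GBK}:
\[
\emptyset\xrightarrow{\,1\,}\mathbf{S_1},\qquad
2\mathbf{S_1}\rightleftharpoons\mathbf{S_2},\qquad
\mathbf{S_1}\xrightarrow{0.2}\emptyset,\qquad
\mathbf{S_2}\xrightarrow{0.2}\emptyset.
\]
For $v=(1,2)$ the reversible reaction preserves $V$. The drift is $1-0.2V$, the diffusivity is $1+0.2x_1+0.8x_2\le1+0.4V$, and $J=2$. Whatever the binding and unbinding rates, Theorem \ref{main} gives
\[
\limsup_{t\to\infty}m^r_{x_0}(t)\le(3r+6.5)^r-(2r+2.5)^r\qquad\text{for all }r\ge1.
\]
At $r=1$ we recover the bound $5$ found in \cite{GBK}. Theorem \ref{light} applies for every $0<\gamma<1/(3e)$.

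\subsection*{A network that attains the threshold}

Fix $\kappa>0$ and consider one species with reactions
\[
\emptyset\to\mathbf{S},\qquad \mathbf{S}\to2\mathbf{S},\qquad 2\mathbf{S}\to3\mathbf{S},\qquad \mathbf{S}\to\emptyset,\qquad 2\mathbf{S}\to\mathbf{S}.
\]
Give them the propensities $1$, $x$, $x(x-1)$, $(1+\kappa)x$ and $x(x-1)$, in this order. The result is an irreducible birth-death chain on $\N_0$ with rates $\lambda_+(x)=1+x^2$ and $\lambda_-(x)=x^2+\kappa x$. For $v=1$, Condition \textbf{DD} holds with equality and $(c_1,\dots,c_5)=(1,\kappa,1,\kappa,2)$. Thus $\rmax=1+\kappa$.

By Proposition \ref{ergodic} the chain converges to a stationary distribution $\pi$. As for any birth-death chain, $\pi$ satisfies detailed balance. For $x\ge1$ this gives
\[
\pi(x)\lambda_+(x)=\pi(0)\prod_{j=1}^x\frac{1+j^2}{j^2+\kappa j}
\ge\pi(0)\prod_{j=1}^xe^{-\kappa/j}\ge\pi(0)(ex)^{-\kappa}.
\]
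Since $\lambda_+(x)\le2x^2$, we have $x^{1+\kappa}\pi(x)\ge\pi(0)e^{-\kappa}/(2x)$, which is not summable. By Fatou's lemma, $m^{\rmax}_{x_0}(t)\to\infty$ for every $x_0$. So for each finite value of $\rmax$ there is a network whose moment of order $\rmax$ is unbounded.

\section*{Discussion}

Inequality \eqref{key} explains the form of the theorem. After the shift, passing from the mean to the moment of order $r$ replaces $(c_1,c_2)$ by $(b_r,\delta_r)$. The quadratic part of the diffusivity reduces the restoring rate, and so determines $\rmax$. The linear part adds to the source term. The constant part and the jump sizes affect only the shift.

The closed-form constants are not meant to be numerically optimal. At a fixed order $r\ge2$, a direct use of the moment equations can give smaller values, and optimization methods such as those of \cite{Kuntz} are designed for that purpose. The advantage of \eqref{constants} is that it describes all admissible orders at once. This is why light tails need no second estimate of the generator.

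\section*{Supplementary Material S1}

\begin{proof}[Proof of Theorem \ref{light}]
Put $A=V(x_0)+\alpha$. When $c_5=0$, both $V(x_0)+M_r$ and $R_r$ are at most $A+\beta r$. Apply \eqref{uniform}, and then $u^r\le r!\,e^u$ with $u=A/\beta+r$. For every positive integer $r$ we get
\begin{equation}\label{factorial}
m^r_{x_0}(t)\le(A+\beta r)^r\le e^{A/\beta}\,r!\,(e\beta)^r.
\end{equation}
This also holds for $r=0$. Multiply by $\gamma^r/r!$ and sum over $r\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ergodic}]
Each function $f$ in the statement has finite sublevel sets and a positive lower bound, and satisfies $\A f+\delta f\le\delta L$ for some $\delta,L>0$. For $f=1+V$ this is \eqref{DD1}, with $\delta=c_2$ and $L=1+c_1/c_2$. For $f=(V+M_r)^r$ it is \eqref{key}. The integration step in the Methods section used nothing else, so there is no explosion and \eqref{integrated} holds.

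Following \cite{HM}, we construct a weighted distance that contracts. Put $\theta=e^{-\delta}$ and $g(x,y)=f(x)+f(y)$. Fix a state $o$ and let $q(x,y)=p_x(1,o)\,p_y(1,o)$. An irreducible continuous-time chain has strictly positive transition probabilities at all positive times \cite[Theorem 3.2.1]{Norris}, so $q>0$. Only finitely many pairs satisfy $(1-\theta)g<4L$. We can therefore choose $H>0$ such that
\[
Hq+\tfrac12(1-\theta)g\ge2L\qquad\text{on }\cS\times\cS.
\]
Define $D(x,y)=(H+g(x,y))\mathbf{1}_{\{x\ne y\}}$.

Let $(Y_n)$ and $(Z_n)$ be discrete-time chains with transition probabilities $p_x(1,y)$, which move independently until they meet and together afterwards. If they start from $x\ne y$, then \eqref{integrated} gives
\[
\E D(Y_1,Z_1)\le H(1-q)+\theta g+2L\le H+\tfrac12(1+\theta)g\le\rho\,D(x,y),
\]
where $q$ and $g$ are evaluated at $(x,y)$, and
\[
\rho=\frac{H+(1+\theta)\min f}{H+2\min f}<1.
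\]
If $x=y$, both ends of this inequality vanish. Hence $\E D(Y_n,Z_n)\le\rho^n\,\E D(Y_0,Z_0)$ for any initial distribution.

For $t,t'\ge n$, let $Y_0$ and $Z_0$ have laws $p_x(t-n)$ and $p_o(t'-n)$. Since $\sum_yf(y)|\mathbf{1}_{\{Y_n=y\}}-\mathbf{1}_{\{Z_n=y\}}|\le D(Y_n,Z_n)$, another use of \eqref{integrated} yields
\begin{equation}\label{cauchy}
\|p_x(t)-p_o(t')\|_f\le\rho^n\bigl(H+2L+f(x)+f(o)\bigr).
\end{equation}
Taking $x=o$ shows that $p_o(t)$ is Cauchy in the complete norm $\|\cdot\|_f$ as $t\to\infty$. Its limit $\pi$ is a probability distribution because $\min f>0$. Letting $t'\to\infty$ in \eqref{cauchy} with $n=\lfloor t\rfloor$ gives \eqref{convergence}, with $c=-\log\rho$.

Letting $t\to\infty$ in $p_o(t+s,y)=\sum_xp_o(t,x)p_x(s,y)$ shows that $\pi$ is stationary. If $\pi'$ is any stationary distribution, then $\pi'(y)=\sum_x\pi'(x)p_x(t,y)\to\pi(y)$ by dominated convergence. Thus $\pi$ is unique, and in particular it does not depend on $f$.
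\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
Let $f=(V+M_r)^r$. On $\cS$ we have $V^r\le f$ and
\[
0\le y_{i_1}\cdots y_{i_r}\le \frac{f(y)}{v_{i_1}\cdots v_{i_r}}.
\]
By \eqref{convergence}, these functions are $\pi$-integrable, and their expectations converge exponentially fast to their integrals under $\pi$. The bound on $\sum_yV(y)^r\pi(y)$ now follows from \eqref{asymptotic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stationary}]
By Theorem \ref{moments}, $\sum_yV(y)^r\pi(y)\le R_r^r\le(\alpha+\beta r)^r$ for every positive integer $r$. Use the second inequality in \eqref{factorial} with $A=\alpha$, and sum as before.
\end{proof}

\end{document}
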